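\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\cb{{\mathcal B}}
\def\cf{{\mathcal F}}
\def\cl{{\mathcal L}}
\def\cn{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\s{\star}
\def\ind#1{{\mathbf 1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Asymptotic normality of averaged stochastic algorithms with measurable coefficients under a local minorization condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for averaged stochastic algorithms, randomly truncated or not, which requires neither differentiability of the mean field nor continuity of the noise covariance. The samples are i.i.d.\ and the gains are of order $n^{-\alpha}$ with $1/2<\alpha<1$. Near the target, we assume a linear bound and a Lyapunov condition on the mean field, a moment of order larger than two, and a common non-degenerate component in the laws of the observations. Conditionally on convergence, the algorithm forgets its past in total variation, and its average is asymptotically normal at rate $\sqrt n$ around a deterministic sequence. If the mean field has a first order expansion with a sufficiently small H\"older remainder, the usual studentized error is asymptotically standard normal, even when the noise covariance is nowhere continuous. The common component cannot be replaced by uniform ellipticity.
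\end{abstract}

\section{Introduction}

Stochastic algorithms locate a zero $x^\s$ of a function $u(x)=\E(U(x,Z))$ from independent copies $(Z_n)_n$ of $Z$. The basic scheme, due to \citet{RM}, is
\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}).
\end{equation}
It may blow up when $u$ grows fast. \citet{CZ} stabilized it by restarting it whenever it leaves the current member of an increasing sequence of compact sets. \citet{L10} proved that, once convergence is granted, the asymptotic normality of this truncated algorithm follows from assumptions on a neighbourhood of $x^\s$. Besides a stability condition and a moment bound, two regularity properties are used: $u$ is differentiable at $x^\s$, and the covariance $\Sigma(x)$ of $U(x,Z)$ is continuous at $x^\s$. The second one makes the conditional covariance of the noise converge.

Differentiability and convergence of the conditional covariance are assumed throughout the classical theory, both for the iterates \citep{Pel} and for their averages \citep{Rup,PJ,Fort}. They can fail as soon as the observation depends on the iterate through a maximum or a greedy decision and the target is a point of tie. Less is known in that case. For constant gains, \citet{ZHCX} and \citet{ZX} obtained the limit of the rescaled stationary law when $u$ comes from a directionally differentiable contraction and the noise is additive, or can be reduced to an additive one. They showed that the bias can be as large as the square root of the gain. \citet{YBVE} used drift and minorization conditions to prove a central limit theorem (CLT) for the averages of a non-smooth gradient algorithm with a fixed gain.

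In this paper we remove both regularity assumptions, in every dimension, for decreasing gains $\gamma_n$ of order $n^{-\alpha}$ with $1/2<\alpha<1$. The function $U$ is only measurable. Near $x^\s$ we keep a linear bound and a Lyapunov condition on $u$ and a moment bound on $U$. We add one assumption: the laws of $U(x,Z)$ share a non-degenerate component. This can always be enforced by adding an arbitrarily small Gaussian noise to the observations. The rescaled iterates then need not be asymptotically normal. We prove that their averages still are, at rate $\sqrt n$ and around a deterministic sequence, conditionally on convergence. We also prove that the bracket of the noise is automatically close to a deterministic sequence. Hence, if $u$ has the expansion used by \citet{PJ}, their confidence regions remain valid without any continuity of $\Sigma$. To our knowledge, no CLT of this generality was available for decreasing gains.

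The main step is to show that the algorithm forgets its position, in total variation, within $\cO(1/\gamma_n)$ iterations. Linearization is not available, and two copies driven by the same samples need not approach each other. The common component does not suffice by itself either, since it acts at scale $\gamma_n$ while the iterates are spread at scale $\sqrt{\gamma_n}$. We pass from one scale to the other by the method that \citet{KS} devised for parabolic equations with measurable coefficients. Discrete versions of their estimate are known on meshes \citep{KT}, and for time-homogeneous walks with bounded symmetric steps and a uniform component \citep{ABP}. We need one for inhomogeneous chains with a drift and with unbounded, non-symmetric steps, and we prove it in full.

Section~\ref{sec:clt} contains the framework and the main results, Theorems~\ref{thm:tv}, \ref{thm:clt} and~\ref{thm:stud}. Their assumptions are discussed on examples in Section~\ref{sec:disc}. The proofs are given in Section~\ref{sec:proofs}, and the Krylov--Safonov estimate is established in the Appendix.

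\section{A CLT for stochastic algorithms with measurable coefficients}\label{sec:clt}

Let $(Z_n)_{n\ge1}$ be i.i.d.\ copies of a random variable $Z$, let $\cf_n=\sigma(Z_1,\dots,Z_n)$, and let $(x,z)\mapsto U(x,z)\in\R^d$ be jointly measurable, with $x\in\R^d$. The gains are $\gamma_n=\gamma/(n+1)^\alpha$, where $\gamma>0$ and $1/2<\alpha\le1$. Let $(K_j)_j$ be compact sets with $K_j\subset\mathrm{int}(K_{j+1})$ and $\bigcup_jK_j=\R^d$. Starting from $X_0\in\R^d$ and $\sigma_0=0$, we set $Y_{n+1}=U(X_n,Z_{n+1})$, $X_{n+\frac12}=X_n-\gamma_{n+1}Y_{n+1}$ and
\begin{equation}\label{eq:chen}
(X_{n+1},\sigma_{n+1})=
\begin{cases}
(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{equation}
We also allow $K_j=\R^d$ for all $j$, which gives~\eqref{eq:rm}. The averaged iterate is $\bar X_n=\frac1n\sum_{k=0}^{n-1}X_k$. A prime denotes transposition, and $B(x,r)$ is the open Euclidean ball. The total variation distance between two laws is the supremum of their difference over measurable sets.

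\subsection{Hypotheses}

Fix $x^\s\in\R^d$ and $\eta>0$, and let $\cb=\{x:|x-x^\s|\le\eta\}$.

\begin{itemize}
\item[\textbf{(A1)}]
\begin{itemize}
\item[\it i.] There is $L$ such that $|u(x)|\le L|x-x^\s|$ on $\cb$.
\item[\it ii.] There are $\mu>0$ and a function $\phi$, positively homogeneous of degree one, positive and of class $C^2$ on $\R^d\setminus\{0\}$, such that
\[
\nabla\phi(x-x^\s)\cdot u(x)\ge\mu\,\phi(x-x^\s),\qquad x\in\cb\setminus\{x^\s\}.
\]
If $\alpha=1$, we require $\gamma\mu>1/2$.
\end{itemize}
\item[\textbf{(A2)}] The event $\Omega^\s=\{X_n\to x^\s\text{ and }\sup_n\sigma_n<\infty\}$ has positive probability.
\item[\textbf{(A3)}]
\begin{itemize}
\item[\it i.] There is $p>2$ such that $\sup_{x\in\cb}\E|U(x,Z)|^p<\infty$.
\item[\it ii.] There are $\beta>0$ and a bounded pair of random vectors $(\Xi_0,\Xi_1)$, with $\E(\Xi_1\Xi_1')$ positive definite, such that
\[
\P(U(x,Z)\in\cdot\,)\ge\beta\,\P(\Xi_0+W\Xi_1\in\cdot\,),\qquad x\in\cb,
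\]
where $W$ is uniform on $[-1,1]$ and independent of $(\Xi_0,\Xi_1)$.
\end{itemize}
\end{itemize}
We write $\P^\s=\P(\,\cdot\,|\,\Omega^\s)$.

\begin{rem}\label{rem:hyp}
\emph{On the hypotheses.}
\begin{enumerate}
\item Let $\alpha<1$. Hypothesis (A1) holds for small $\eta$, with a quadratic norm $\phi$, if $u(x^\s)=0$ and $u$ has a derivative at $x^\s$ whose eigenvalues have positive real parts. It also holds if $u(x)=x-T(x)$, where $T$ is a contraction for the supremum norm with fixed point $x^\s$: take for $\phi$ an $\ell^q$ norm with $q$ large. It allows $u$ to be discontinuous at every point other than $x^\s$.

\item Suppose that the $K_j$ are compact, that $\E|U(x,Z)|^2$ is locally bounded, and that $(x-x^\s)\cdot u(x)$ has a positive infimum on each compact set not containing $x^\s$. Then $\P(\Omega^\s)=1$. For continuous $u$, see \citet{L08}. In general, take $x^\s=0$ and note that
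\[
\E(|X_{n+\frac12}|^2\,|\,\cf_n)\le|X_n|^2-2\gamma_{n+1}X_n\cdot u(X_n)+C_R\gamma_{n+1}^2\quad\text{on }\{|X_n|\le R\}.
\]
Let $R=2|X_0|+2$. After the $j$th restart, the conditional probability that $X_{n+\frac12}$ ever leaves $B(0,R)$ is at most $(|X_0|^2+C_R\sum_{k>j}\gamma_k^2)/R^2$. For large $j$ this is at most $1/2$ and $B(0,R)\subset K_j$, so there are finitely many restarts. Now apply the theorem of \citet{RS} from each restart, stopping at the next one. It shows that $|X_n|$ converges and that $\sum_n\gamma_{n+1}X_n\cdot u(X_n)<\infty$, so the limit is $0$.

\item Hypothesis (A3-ii) asks for a common component which is a mixture of uniform laws on segments whose directions span $\R^d$. It holds if the laws of $U(x,Z)$, $x\in\cb$, have densities bounded below by a positive constant on a common ball. Under (A3-i), it therefore holds after adding to $U$ an independent $\cn(0,\varepsilon I)$ variable, for any $\varepsilon>0$. It also allows algorithms that update one random coordinate at a time. Since $\E|a+Wb|\ge|b|/2$, it gives a constant $c>0$ such that
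\begin{equation}\label{eq:ell}
\E|z\cdot U(x,Z)-t|\ge c|z|,\qquad x\in\cb,\ z\in\R^d,\ t\in\R.
\end{equation}
In particular $\Sigma(x)\ge c^2I$ on $\cb$.
\end{enumerate}
\end{rem}

\subsection{Main results}

Set $\tilde U(x,z)=U(x,z)$ for $x\in\cb$, and $\tilde U(x,z)=U(x^\s,z)+\mu(x-x^\s)$ for $x\notin\cb$. The \emph{local chain} is defined by
\begin{equation}\label{eq:local}
\xi_0=x^\s,\qquad\xi_{n+1}=\xi_n-\gamma_{n+1}\tilde U(\xi_n,Z_{n+1}).
\end{equation}
It does not depend on $X_0$, on the sets $K_j$, or on the values of $U$ outside $\cb$.

\paragraph{Loss of memory for $1/2<\alpha\le1$}

\begin{thm}\label{thm:tv}
Assume (A1) to (A3). The total variation distance between the law of $(X_k,Z_{k+1})_{k\ge n}$ under $\P^\s$ and the law of $(\xi_k,Z_{k+1})_{k\ge n}$ under $\P$ tends to $0$ as $n\to\infty$.
\end{thm}

\paragraph{A CLT for $1/2<\alpha<1$}
Let $\bar\xi_n=\frac1n\sum_{k<n}\xi_k$, and define the deterministic sequences $b_n=\E(\bar\xi_n)$ and $V_n=n\Cov(\bar\xi_n)$.

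\begin{thm}\label{thm:clt}
Assume (A1) to (A3) and $\alpha<1$. There are $c,C>0$ such that $|b_n-x^\s|\le C\sqrt{\gamma_n}$ and $cI\le V_n\le CI$ for all large $n$. Under $\P^\s$,
\[
\sqrt n\,V_n^{-1/2}(\bar X_n-b_n)\xrightarrow[n\to\infty]{\cl}\cn(0,I).
\]
\end{thm}

\paragraph{Studentized statistics for $1/2<\alpha<1$}

\begin{thm}\label{thm:stud}
Assume (A1) to (A3) and $\alpha<1$.
\begin{enumerate}
\item Let $\psi(x,z)$ be a measurable vector valued function. Assume that, for $x\in\cb$, the variables $\psi(x,Z)$ are centred, are bounded in $L^q$ for some $q>2$, and have uniformly positive definite covariances. Set $\psi_k=\psi(X_{k-1},Z_k)$ and $\hat\Gamma_n=\frac1n\sum_{k=1}^n\psi_k\psi_k'$. There are deterministic matrices $\Gamma_n$, bounded and uniformly positive definite, such that under $\P^\s$, $\hat\Gamma_n-\Gamma_n\to0$ in probability and
\[
(n\hat\Gamma_n)^{-1/2}\sum_{k=1}^n\psi_k\xrightarrow[n\to\infty]{\cl}\cn(0,I).
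\]
\item Assume that $|u(x)-A(x-x^\s)|\le C|x-x^\s|^{1+\lambda}$ on $\cb$, for a matrix $A$ and some $\lambda\in(0,1]$ with $\alpha(1+\lambda)>1$. Set $\hat\Sigma_n=\frac1n\sum_{k=1}^nY_kY_k'$. Then, under $\P^\s$,
\[
\sqrt n\,\hat\Sigma_n^{-1/2}A(\bar X_n-x^\s)\xrightarrow[n\to\infty]{\cl}\cn(0,I).
\]
\end{enumerate}
\end{thm}

The random matrices above are invertible with probability tending to one. We do not claim that $V_n$ or $\Gamma_n$ converges.

\subsection{Discussion of the assumptions}\label{sec:disc}

Our theorems do not contain those of \citet{L10} and \citet{PJ}, who allow general martingale noise and do not need (A3-ii). Once continuity is dropped, however, an assumption of this kind is unavoidable. Without it, the iterate can encode the whole past of the algorithm.

\begin{prop}\label{prop:counter}
Let $d=1$, $\alpha<1$, $\gamma\le1$, $X_0=0$ and $K_0\supset[-3,3]$. Let $Z$ be uniform on $\{-1,1\}$. There is a Borel function $\varsigma:\R\to[1,3]$ with the following properties. The function $U(x,z)=x+\varsigma(x)z$ satisfies (A1), (A2) and (A3-i) with $x^\s=0$. No deterministic centring and scaling of $\bar X_n$ converges in law to $\cn(0,1)$, and neither does $\sqrt n\,\hat\Sigma_n^{-1/2}\bar X_n$.
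\end{prop}

\begin{proof}
For any such $\varsigma$, the iterates stay in $[-3,3]$ and there is no truncation. The three hypotheses hold with $\eta=3$, we have $X_n=\xi_n$, and $\P(\Omega^\s)=1$ by Remark~\ref{rem:hyp}. Let $M_n=\sum_{k<n}\varsigma(X_k)Z_{k+1}$ and $N_j=j!$ for $j\ge2$. Write $x(w)$ for the value of $X_n$ when $(Z_1,\dots,Z_n)$ is the word $w$. Set $\tau(w)=2$ if $N_j\le n<2N_j$ for some $j$ and $M_{N_j}\le0$ along $w$, and $\tau(w)=1$ otherwise.

We define $\varsigma$ at the points $x(w)$ one word at a time, by increasing length $n$. Choose $\varsigma(x(w))\in[\tau(w),\tau(w)+2^{-n}]$ so that the two successors of $x(w)$ differ from all the points already constructed. Only finitely many values are excluded. The points $x(w)$ are then distinct, so the definition is consistent. Set $\varsigma=1$ outside this countable set.

Let $G_1,G_2$ be independent standard normal variables and $\tau=1+\ind{G_1\le0}$. As $N_{j-1}/N_j\to0$, the ordinary CLT gives
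\[
\Big(N_j^{-1/2}M_{2N_j},\ N_j^{-1}\sum_{k<2N_j}\varsigma(X_k)^2\Big)\xrightarrow[j\to\infty]{\cl}(G_1+\tau G_2,\ 1+\tau^2).
\]
By Lemma~\ref{lem:mom} below, $n\bar X_n=-M_n+o(\sqrt n)$ and $n\hat\Sigma_n=\sum_{k<n}\varsigma(X_k)^2+o(n)$ in probability. The variable $G_1+\tau G_2$ is centred with third moment $-9/\sqrt{2\pi}$, so it is not normal. The convergence of types theorem gives the first claim. The second one holds because $(G_1+\tau G_2)/\sqrt{1+\tau^2}$ has mean $(2^{-1/2}-5^{-1/2})/\sqrt{2\pi}\ne0$.
\end{proof}

Two scalar examples explain the form of Theorem~\ref{thm:clt}. In both, $\alpha<1$, $x^\s=0$, $Z$ is standard normal and $\Delta_n=\xi_n/\sqrt{\gamma_n}$. By Lemma~\ref{lem:mom}, $(\Delta_n)_n$ is bounded in every $L^p$. The inequality $\E\xi_{n+1}^2\ge(1-3\gamma_{n+1})\E\xi_n^2+\gamma_{n+1}^2$ gives $\liminf\E\Delta_n^2>0$, and hence $\liminf\E|\Delta_n|>0$.

\emph{Averaging is needed.} Take $U(x,z)=x+(1+\ind{x>0})z$ and $\mu=1$. Then $\E\Delta_n=0$, and expanding the cube in~\eqref{eq:local} gives
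\[
\E\Delta_{n+1}^3-\E\Delta_n^3=3\gamma_n\big(3\E(\Delta_n)_+-\E\Delta_n^3+o(1)\big).
\]
If $\Delta_n$ had a normal limit, the bracket would have a positive limit and $\E\Delta_n^3$ would diverge. So $\Delta_n$ is not asymptotically normal. By Theorem~\ref{thm:tv}, neither is $X_n/\sqrt{\gamma_n}$, although the second part of Theorem~\ref{thm:stud} applies.

\emph{The centring is needed.} Take $U(x,z)=x+|x|/2+z$ and $\mu=1/2$. Taking expectations in~\eqref{eq:abel} gives $b_n=-\frac1{2n}\sum_{k<n}\E|\xi_k|+o(n^{-1/2})\le-c\sqrt{\gamma_n}$. This is the bias found by \citet{ZHCX} for constant gains.

Finally, rough coefficients arise naturally in adaptive sampling. At each step we observe a bounded covariate $S$, with $\E(SS')$ positive definite. We draw one of finitely many actions $a$, with probabilities $\pi_a(X_n,S)\ge\pi_{\min}>0$, and receive $S\cdot x_a^\s+\varepsilon$. The error $\varepsilon$ is independent of the rest and centred. It has variance one, a moment of order $p>2$, and a density bounded below near $0$. The least mean squares algorithm updates the block $x_a$ of the chosen action with $(S\cdot(x_a-x_a^\s)-\varepsilon)S$. Thus
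\[
u(x)_a=\E(\pi_a(x,S)SS')(x_a-x_a^\s).
\]
For a greedy rule at a tie, already with $S=1$, $u$ is not differentiable and $\Sigma$ is not continuous at $x^\s$. The CLT of \citet{CCLLLZ} for such algorithms assumes a form of continuity of the rule at $x^\s$. For $\alpha<1$ and compact $K_j$, our hypotheses hold for every measurable rule. Indeed, take $\phi=|\cdot|$ and $\Xi_0=0$, and let $\Xi_1$ be a small multiple of $S$ placed in a uniformly chosen block. The first part of Theorem~\ref{thm:stud} then applies to the least squares score $\varepsilon S$, placed in the block of the chosen action. Its conclusion on $\hat\Gamma_n$ is a stability property of the kind required by \citet{LW}.

\section{Proofs of Theorems \ref{thm:tv}, \ref{thm:clt} and \ref{thm:stud}}\label{sec:proofs}

We deduce the theorems from three lemmas on the local chain, which are proved in Section~\ref{sec:lemmas}. We assume without loss of generality that $x^\s=0$. The letters $c,C$ denote positive constants which may change from line to line and do not depend on time or position.

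\subsection{Technical lemmas}

Let $P_{n,m}$ be the transition kernel of~\eqref{eq:local} from time $n$ to time $m$. We set
\[
\tilde u(x)=\E\,\tilde U(x,Z),\qquad t_n=\sum_{k\le n}\gamma_k,\qquad H_n(x)=\gamma_n^{-p/2}\phi(x)^p.
\]
Note that $c|x|\le\phi(x)\le C|x|$.

\begin{lemma}\label{lem:mom}
Assume (A1) and (A3-i). There are $a,\kappa>0$ and $n_0$ such that
\[
P_{n,m}H_m\le e^{-a(t_m-t_n)}H_n+\kappa,\qquad m\ge n\ge n_0.
\]
Moreover $\|\xi_n\|_p\le C\sqrt{\gamma_n}$ for all $n$, and
\begin{equation}\label{eq:abel}
\Big\|\sum_{k<n}\tilde U(\xi_k,Z_{k+1})\Big\|_p\le C\gamma_n^{-1/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:forget}
Assume (A1) and (A3). If $n_0$ is large enough, then for all $m\ge n\ge n_0$, all $x,y\in\R^d$ and all Borel functions $f$ with $|f|\le1+H_m$,
\[
|P_{n,m}f(x)-P_{n,m}f(y)|\le Ce^{-c(t_m-t_n)}\big(1+H_n(x)+H_n(y)\big).
\]
\end{lemma}

Since $\sup_n\E H_n(\xi_n)<\infty$, it follows that for bounded Borel functions $f,g$,
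\begin{equation}\label{eq:cov}
|\Cov(f(\xi_n),g(\xi_m))|\le C\|f\|_\infty\|g\|_\infty e^{-c(t_m-t_n)},\qquad m\ge n\ge n_0.
\end{equation}

When $\alpha<1$, we cut time into blocks by setting $h_j=\lceil1/\gamma_{n_j}\rceil$ and $n_{j+1}=n_j+h_j$. Then $c\le h_j\gamma_k\le C$ for $n_j\le k\le n_{j+1}$, so that $t_{n_{j+1}}-t_{n_j}\ge c$. We define $J=J(n)$ by $n_J\le n<n_{J+1}$. We have $\sum_{j<J}h_j\sim n$ and $h_J\le C/\gamma_n=o(n)$.

\begin{lemma}\label{lem:mart}
Assume (A1), (A3) and $\alpha<1$. There are $\cf_{n_{j+1}}$-measurable vectors $D_j$ with $\E(D_j|\cf_{n_j})=0$ such that
\begin{itemize}
\item[(a)] $\big\|\sum_{k<n}(\xi_k-\E\xi_k)-\sum_{j<J}D_j\big\|_p\le C\gamma_n^{-1/2}$;
\item[(b)] $\|D_j\|_p\le C\sqrt{h_j}$, and $\E(D_jD_j'|\cf_{n_j})$ is a Borel function of $\xi_{n_j}$;
\item[(c)] $\E(D_jD_j')\ge ch_jI$ for all large $j$.
\end{itemize}
\end{lemma}

We use the martingale CLT in the following form \citep[Corollary 3.1 and the Cram\'er--Wold device]{HH}. Consider an array of martingale increments. Suppose that the row sums of the conditional covariances converge in probability to a deterministic matrix $V$, and that the row sums of the absolute moments of some order larger than $2$ tend to $0$. Then the row sums converge in law to $\cn(0,V)$.

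\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $G_N=\{X_k\in\cb\text{ and }\sigma_k=\sigma_N\text{ for all }k\ge N\}$. Then $\P(\Omega^\s\setminus G_N)\to0$. Choose $E_N\in\cf_N$, contained in $\{X_N\in\cb\}$, such that $\P(E_N\triangle\Omega^\s)\to0$. Let $(\xi^N_k)_{k\ge N}$ follow the recursion in~\eqref{eq:local} from $\xi^N_N=X_N$. It coincides with $(X_k)_{k\ge N}$ on $G_N$. Hence the law of $(X_k,Z_{k+1})_{k\ge N}$ given $\Omega^\s$ and the law of $(\xi^N_k,Z_{k+1})_{k\ge N}$ given $E_N$ are at total variation distance $\varepsilon_N\to0$.

Given $E_N$, the sequence $\xi^N$ is a Markov chain with kernels $P_{n,m}$ and initial law carried by $\cb$. By Lemma~\ref{lem:forget}, the distance between its law at time $n$ and the law of $\xi_n$ tends to $0$. For both chains, the future is the same function of the position at time $n$ and of the independent sequence $(Z_k)_{k>n}$. The upper limit of the distance in the theorem is thus at most $\varepsilon_N$, for every large $N$.
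\end{proof}

The statistics in Theorems~\ref{thm:clt} and~\ref{thm:stud} are built from normalized sums, which change by $o(1)$ almost surely when their first $N$ terms are removed. Letting $n$ and then $N$ tend to infinity, we see from Theorem~\ref{thm:tv} that it is enough to prove both theorems for the local chain under $\P$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The bound on $b_n$ follows from Lemma~\ref{lem:mom}. Parts (a) and (b) of Lemma~\ref{lem:mart} give $V_n=\frac1n\sum_{j<J}\E(D_jD_j')+o(1)$. So $cI\le V_n\le CI$ for large $n$, by (b) and (c). Moreover
\[
n^{-p/2}\sum_{j<J}\E|D_j|^p\le C(h_J/n)^{p/2-1}\longrightarrow0.
\]
Let $g_j(\xi_{n_j})$ be a fixed entry of $h_j^{-1}\E(D_jD_j'|\cf_{n_j})$. These variables are bounded in $L^{p/2}$, so clipping them at $\pm M$ changes them by at most $CM^{1-p/2}$ in $L^1$. After clipping, \eqref{eq:cov} bounds the variance of $\frac1n\sum_{j<J}h_jg_j(\xi_{n_j})$ by
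\[
\frac{CM^2}{n^2}\sum_{i,j<J}h_ih_je^{-c|i-j|}\le CM^2\frac{h_J}n\longrightarrow0.
\]
Letting $M\to\infty$, we get $\frac1n\sum_{j<J}\E(D_jD_j'|\cf_{n_j})-V_n\to0$ in $L^1$. Along any subsequence on which $V_n$ converges, the martingale CLT and (a) show that $\sqrt nV_n^{-1/2}(\bar\xi_n-b_n)$ converges in law to $\cn(0,I)$. Every subsequence contains such a subsequence, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stud}]
On $\Omega^\s$, only finitely many iterates lie outside $\cb$. We may therefore set $\psi(x,\cdot)=\psi(0,\cdot)$ for $x\notin\cb$. Let $\Gamma(x)$ be the covariance of $\psi(x,Z)$, and let $\Gamma_n=\frac1n\sum_{k<n}\E\,\Gamma(\xi_k)$. The function $\Gamma$ is bounded, and $t_m-t_k\ge(m-k)\gamma_n$ for $k\le m\le n$. By~\eqref{eq:cov},
\[
\E\Big|\frac1n\sum_{k<n}\Gamma(\xi_k)-\Gamma_n\Big|^2\le\frac C{n\gamma_n}\longrightarrow0.
\]
The martingale increments $\psi_{k+1}\psi_{k+1}'-\Gamma(\xi_k)$ are bounded in $L^{q/2}$ with $q/2>1$, so their averages tend to $0$ in $L^1$. Hence $\hat\Gamma_n-\Gamma_n\to0$ in probability. Since $n^{-q/2}\sum_{k\le n}\E|\psi_k|^q\to0$, the martingale CLT along subsequences proves the first part.

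For the second part, take $\psi=\tilde U-\tilde u$, which is admissible by (A3-i) and~\eqref{eq:ell}. The bound $|\tilde u(x)-Ax|\le C|x|^{1+\lambda}$ holds on all of $\R^d$. By Lemma~\ref{lem:mom},
\[
\E\Big|nA\bar\xi_n+\sum_{k=1}^n\psi_k\Big|\le C\gamma_n^{-1/2}+C\sum_{k<n}\gamma_k^{(1+\lambda)/2}=o(\sqrt n).
\]
Finally $\E|\tilde u(\xi_k)|^2\to0$, so $\hat\Sigma_n-\hat\Gamma_n\to0$ in $L^1$ by the Cauchy--Schwarz inequality. The first part now gives the result.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma \ref{lem:mom}}

Since $u(0)=0$ and $\nabla\phi(x)\cdot x=\phi(x)$, the function $\tilde u$ satisfies (A1) on all of $\R^d$, possibly with a larger $L$. Also $\E|\tilde U(x,Z)|^p\le C(1+|x|^p)$. The function $F=\phi^p$ is of class $C^2$ on $\R^d$, and its Hessian is bounded by $C|x|^{p-2}$. Write $g=\gamma_{n+1}$ and fix $\varepsilon>0$. For large $n$, Taylor's formula and then Young's inequality give
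\begin{align*}
P_{n,n+1}F(x)&\le(1-p\mu g+Cg^2)F(x)+Cg^2|x|^{p-2}+Cg^p\\
&\le(1-(p\mu-\varepsilon)g)F(x)+C_\varepsilon g^{1+p/2}.
\end{align*}
The ratio $(\gamma_n/g)^{p/2}$ equals $1+o(g)$ if $\alpha<1$. It equals $1+pg/(2\gamma)+o(g)$ if $\alpha=1$, in which case $p\mu>p/(2\gamma)$. Taking $\varepsilon$ small, we find $a,\kappa>0$ such that $P_{n,n+1}H_{n+1}\le(1-ag)H_n+a\kappa g$ for large $n$. The first claim follows by iteration. The second one follows because $\xi_{n_0}\in L^p$. Finally,
\[
\sum_{k<n}\tilde U(\xi_k,Z_{k+1})=\sum_{k<n}\frac{\xi_k-\xi_{k+1}}{\gamma_{k+1}}=-\frac{\xi_n}{\gamma_n}+\sum_{k=1}^{n-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)\xi_k.
\]
The $k$th term of the last sum has $L^p$ norm at most $Ck^{\alpha/2-1}$, which proves~\eqref{eq:abel}.\qed

\subsubsection{Proof of Lemma \ref{lem:forget}}

\textbf{Step 1: choice of a time block.} Let $T\ge1$. For large $n$, let $s$ be the smallest power of $2$ such that $s^2\ge T/\gamma_n$, and set $n^+=n+2ds^2$. Since $s^2\le4T/\gamma_n$ and $1/\gamma_n\le(n+1)/\gamma$, we have $\gamma_{n^+}\ge c_T\gamma_n$ for some $c_T>0$. Using $\gamma_n\ge\gamma_{n+i}\ge\gamma_n/(1+i\gamma_n/\gamma)$, we also get
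\[
\tfrac\gamma2\log(1+T/\gamma)\le t_{n^+}-t_n\le8dT.
\]
We fix $T$ so large that
\begin{equation}\label{eq:drift}
P_{n,n^+}H_{n^+}\le\tfrac12H_n+\kappa,
\end{equation}
and that $H_n(x)\le8\kappa$ implies $|x|\le\sqrt{T\gamma_n}\le s\gamma_n$.

\medskip\noindent\textbf{Step 2: overlap.} We check the assumptions of Proposition~\ref{prop:ks} for the chain $\chi_k=\xi_{n+dk}/\gamma_n$, $0\le k\le2s^2$. Condition on $\chi_k=x\in[-3s,3s]^d$ and let $\zeta=\chi_{k+1}-\chi_k$. By induction on $i\le d$, the $L^2$ norm of $\xi_{n+dk+i}$ is at most $C\sqrt{\gamma_n}$. Hence $\E|\zeta|^2\le C$ and $|\E\zeta|\le C\sqrt{\gamma_n}\le C/s$.

Let $c_i=\gamma_{n+dk+i}/\gamma_n\in[c_T,1]$. For large $n$, a sequence of $d$ moves drawn from the bounded common component cannot take the local chain out of $\cb$. By (A3-ii), the law of $\zeta$ therefore dominates $\beta^d$ times the law of
\[
-\sum_{i=1}^dc_i(\Xi_0^i+W^i\Xi_1^i),
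\]
where the superscripts denote independent copies. Choose points $(y_i,z_i)$, $1\le i\le d$, in the support of $(\Xi_0,\Xi_1)$, such that $(z_i)_i$ is a basis. With positive probability, each $(\Xi_0^i,\Xi_1^i)$ lies within a small fixed distance of $(y_i,z_i)$. Given such values, the above sum is uniform on a parallelepiped of bounded volume. This parallelepiped contains a ball of fixed radius centred at $m_k=-\sum_ic_iy_i$, and $m_k$ is bounded and does not depend on $x$.

Proposition~\ref{prop:ks} thus applies with a constant $\Lambda$ independent of $n$. It gives $c_1\in(0,1)$ such that, for large $n$, the laws $P_{n,n^+}(x,\cdot)$ and $P_{n,n^+}(y,\cdot)$ are at total variation distance at most $1-c_1$ whenever $H_n(x)+H_n(y)\le8\kappa$.

\medskip\noindent\textbf{Step 3: contraction.} We follow \citet{HM}. Let $\varrho=c_1/(2\kappa)$ and
\[
[f]_n=\sup_{x,y}\frac{|f(x)-f(y)|}{2+\varrho H_n(x)+\varrho H_n(y)}.
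\]
Suppose that $[f]_{n^+}\le1$. Fix $x,y$, set $S=H_n(x)+H_n(y)$, and let $\vartheta$ be the total variation distance between $P_{n,n^+}(x,\cdot)$ and $P_{n,n^+}(y,\cdot)$. A maximal coupling and~\eqref{eq:drift} give
\[
|P_{n,n^+}f(x)-P_{n,n^+}f(y)|\le2\vartheta+\varrho(S/2+2\kappa).
\]
If $S\le8\kappa$, the right-hand side is at most $2-c_1+\varrho S/2\le(1-c_1/2)(2+\varrho S)$. If $S>8\kappa$, it is at most $2+\frac34\varrho S\le\frac{2+6\varrho\kappa}{2+8\varrho\kappa}(2+\varrho S)$. Hence $[P_{n,n^+}f]_n\le(1-c)[f]_{n^+}$.

Iterate the map $n\mapsto n^+$, and let $l$ be the last iterate not exceeding $m$. There are at least $(t_m-t_n)/(8dT)-1$ blocks between $n$ and $l$. If $|f|\le1+H_m$, then $|P_{l,m}f|\le1+\kappa+H_l$, so $[P_{l,m}f]_l\le C$. Therefore $[P_{n,m}f]_n\le Ce^{-c(t_m-t_n)}$.\qed

\subsubsection{Proof of Lemma \ref{lem:mart}}

We use the martingale approximation of \citet{Gor}. For $m\ge k\ge n_0$, let $\nu$ be the difference between $P_{k,m}(x,\cdot)$ and the law of $\xi_m$. By Lemma~\ref{lem:forget}, $\int H_m\,d|\nu|\le Ce^{-c(t_m-t_k)}(1+H_k(x))$. As $|\nu|$ has mass at most $2$, H\"older's inequality gives
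\[
|\E(\xi_m|\xi_k=x)-\E\xi_m|\le C\sqrt{\gamma_m}\,e^{-c(t_m-t_k)}\big(1+|x|/\sqrt{\gamma_k}\big).
\]
Since $\alpha<1$, we have $\log(\gamma_{m-1}/\gamma_m)=o(\gamma_m)$, so that $\gamma_m^{-1/2}\le C\gamma_k^{-1/2}e^{c(t_m-t_k)/2}$. Also $\sum_{m\ge k}\gamma_me^{-c(t_m-t_k)/2}\le C$. The function $f_k(x)=\sum_{m\ge k}(\E(\xi_m|\xi_k=x)-\E\xi_m)$ is thus well defined, and
\begin{equation}\label{eq:poisson}
|f_k(x)|\le C\gamma_k^{-1/2}\big(1+|x|/\sqrt{\gamma_k}\big).
\end{equation}
We set
\[
D_j=\sum_{n_j\le k<n_{j+1}}(\xi_k-\E\xi_k)+f_{n_{j+1}}(\xi_{n_{j+1}})-f_{n_j}(\xi_{n_j}).
\]
By the Markov property, $\E(D_j|\cf_{n_j})=0$ and the conditional law of $D_j$ depends only on $\xi_{n_j}$. The bound in (b) follows from~\eqref{eq:poisson} and $\|\xi_k\|_p\le C\sqrt{\gamma_k}$. So does (a), because the terms $f_{n_j}(\xi_{n_j})$ telescope.

To prove (c), we force the chain to make an excursion in a given direction. Let $e$ be a unit vector, $r=\gamma_{n_j}^{-1/2}$, $h=h_j=\lceil r^2\rceil$ and $\chi_i=r^2\xi_{n_j+i}$. Choose $R$, independent of $j$, such that $\P(|\chi_0|\le Rr)\ge1/2$. On this event, for a constant $M$ to be chosen, define
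\[
\ell_i=(1-i/h)\chi_0+Mr\min(i/h,1-i/h)\,e,\qquad0\le i\le h.
\]
Then $|\ell_{i+1}-\ell_i|\le(R+M)/r$. If $|\chi_i-\ell_i|<r$, then $|\xi_{n_j+i}|\le(R+M+1)/r$, which is less than $\eta$ for large $j$. By (A1-i), (A3-i) and~\eqref{eq:ell}, Proposition~\ref{prop:tube} applies. It shows that, with conditional probability at least $c_M>0$, we have $|\chi_i-\ell_i|<r$ for all $i\le h$.

On that event, $\sum_{i<h}e\cdot\xi_{n_j+i}\ge(M/5-R-1)h/r$ for large $j$. Since $\ell_h=0$, \eqref{eq:poisson} and Lemma~\ref{lem:mom} bound the other terms of $D_j$ by $Cr$, with $C$ independent of $M$. We choose $M$ so large that $e\cdot D_j\ge r$ on the event. Then $\E(e\cdot D_j)^2\ge c_Mr^2/2$, uniformly in $e$.\qed

\section{Conclusion}

For gains of order $n^{-\alpha}$ with $1/2<\alpha<1$, and under the local hypotheses (A1) to (A3), averaged stochastic algorithms have Gaussian fluctuations of order $n^{-1/2}$ with no regularity assumption on their coefficients. Smoothness of the mean field is used only to centre the limit at the target and to express its covariance through that of the noise. Continuity of the noise covariance is not needed for inference. For a non-differentiable mean field, Theorem~\ref{thm:clt} does not by itself give confidence regions for $x^\s$, because $b_n-x^\s$ is unknown and can dominate the fluctuations.

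\appendix

\section{Two estimates for Markov chains}

In this appendix, $(\chi_k)_k$ is a time-inhomogeneous Markov chain on $\R^d$ with Borel kernels. We denote by $\zeta=\zeta_{k,x}$ its increment from position $x$ at time $k$. Unless otherwise stated, constants depend only on $d$ and on a number $\Lambda\ge1$.

\begin{prop}\label{prop:tube}
There are $r_0,c>0$ with the following property. Let $r\ge r_0$ and $h\le\Lambda r^2$, and let $\ell_0,\dots,\ell_h$ satisfy $|\ell_{k+1}-\ell_k|\le\Lambda/r$. Assume that, whenever $k<h$ and $|x-\ell_k|<r$,
\[
\E|\zeta|^2\le\Lambda,\qquad|\E\zeta|\le\Lambda/r,\qquad\E|z\cdot\zeta|\ge|z|/\Lambda\quad\text{for all }z\in\R^d.
\]
Then the chain started from $\ell_0$ satisfies $\P(|\chi_k-\ell_k|<r\text{ for all }k\le h)\ge c$.
\end{prop}

\begin{proof}
Let $q_k(x)=1-|x-\ell_k|^2/r^2$. Fix $k<h$ and $x$ such that $q=q_k(x)>0$. Set $z=x-\ell_k$, $\tilde\zeta=\zeta-(\ell_{k+1}-\ell_k)$ and
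\[
\omega=q_{k+1}(x+\zeta)-q=-(2z\cdot\tilde\zeta+|\tilde\zeta|^2)/r^2.
\]
The assumptions give $|\E\omega|\le C/r^2$ and $\E\omega_+=\frac12(\E|\omega|+\E\omega)\ge|z|/(\Lambda r^2)-C/r^2$. If $q\le1/2$, then $|z|\ge r/\sqrt2$, so $\E\omega_+\ge1/(2\Lambda r)$ for large $r$. From the elementary inequality $(q+\omega)_+^2\ge q^2+2q\omega+\omega_+^2$, we deduce
\[
\E(q+\omega)_+^2\ge q^2-\frac{2Cq}{r^2}+\frac{\ind{q\le1/2}}{4\Lambda^2r^2}\ge\Big(1-\frac{C'}{r^2}\Big)q^2.
\]
For the last step, let $q_*=\min(1/2,1/(8C\Lambda^2))$. If $q\le q_*$, the third term dominates the second. Otherwise we use $q\le q^2/q_*$.

Let $A_k$ be the event that $|\chi_i-\ell_i|<r$ for all $i\le k$. Since $(q_{k+1})_+$ vanishes outside $B(\ell_{k+1},r)$, induction gives $\E(q_k(\chi_k)^2{\mathbf 1}_{A_k})\ge(1-C'/r^2)^k$. Hence $\P(A_h)\ge(1-C'/r^2)^h\ge c$.
\end{proof}

\begin{prop}\label{prop:ks}
There are $s_0,c>0$ with the following property. Let $s\ge s_0$ be a power of $2$, and let $(m_k)_k$ be vectors with $|m_k|\le\Lambda$. Assume that, for $0\le k<2s^2$ and $x\in[-3s,3s]^d$,
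\[
\E|\zeta|^2\le\Lambda,\qquad|\E\zeta|\le\Lambda/s,\qquad\P(\zeta\in dy)\ge\Lambda^{-1}{\mathbf 1}_{B(m_k,1/\Lambda)}(y)\,dy.
\]
Then, for any two starting points in $[-s,s]^d$, the laws of $\chi_{2s^2}$ are at total variation distance at most $1-c$.
\end{prop}

The proof follows the scheme of \citet{KS}. Step 2 adapts the sliding paraboloids of \citet{Sav} and \citet{Wang}. Step 4 is the covering by stacked cubes, as presented by \citet{IS}. The separate treatment of the smallest cubes comes from \citet{ABP}.

\begin{proof}
We equip $\N\times\R^d$ with the product of the counting and Lebesgue measures, denoted $|\cdot|$. A \emph{cube} of side $r\in\{1,2,4,\dots\}$ is a set
\[
Q=\big(\N\cap[ar^2,(a+1)r^2)\big)\times\prod_{i=1}^d[a_ir,(a_i+1)r),
\]
with integers $a,a_i$. We write $k_Q=ar^2$. The second factor is the \emph{base} of $Q$, and $z_Q$ is its centre. The \emph{parent} of $Q$ is the cube of side $2r$ containing it. Let $Q_0$ be the cube with times $[s^2,2s^2)$ and base $[0,s)^d$.

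Fix a Borel set $E$ and let $v(k,x)=\P(\chi_{2s^2}\in E\,|\,\chi_k=x)$. Then $0\le v\le1$ and $v(k,x)=\E\,v(k+1,x+\zeta)$. Replacing $E$ by its complement if necessary, we may assume that $v\ge1/2$ on at least half of $Q_0$. It is then enough to prove that
\begin{equation}\label{eq:goal}
v(0,x)\ge c,\qquad x\in[-s,s]^d.
\end{equation}

\noindent\textbf{Step 1: propagation of lower bounds.} The minorization gives $\E|z\cdot\zeta|\ge c|z|$. We can thus apply Proposition~\ref{prop:tube} along segments. For each $\theta\in(0,1)$, it gives $r_\theta,c_\theta>0$ such that
\begin{equation}\label{eq:propag}
v(k_0,x_0)\ge c_\theta\inf_{B(x_1,r)}v(k_1,\cdot)
\end{equation}
whenever $r_\theta\le r\le s$, the points $x_0,x_1\in[-2s,2s]^d$ satisfy $|x_1-x_0|\le r/\theta$, and the times $k_0,k_1\in[0,2s^2]$ satisfy $\theta r^2\le k_1-k_0\le r^2/\theta$.

\medskip\noindent\textbf{Step 2: an estimate in measure.} We claim that there are $r_1,c_0>0$ such that the following holds. Let $r\ge r_1$ be an integer, and suppose that the cylinder $\mathcal C=\{k_0<k\le k_0+r^2\}\times B(x_0,2r)$ lies in $Q_0$. Then, for all $\lambda>0$,
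\begin{equation}\label{eq:abp}
v(k_0,x_0)\le\lambda/10\quad\Longrightarrow\quad|\{v<\lambda\}\cap\mathcal C|\ge c_0r^{d+2}.
\end{equation}
In this step we translate the variables and multiply $v$ by a constant, so that $(k_0,x_0)=(0,0)$ and $\lambda=10$. Partition $\R^d$ into congruent cubic cells of diameter $1/(2\Lambda)$. For parameters $|y|\le r/2$ and $t\in[r^2/2,r^2]$, let
\[
\Phi_{y,t}(k,x)=8r^{-2}\big(t-k-|x-y|^2\big).
\]
We have $\Phi_{y,t}(0,0)\ge2>v(0,0)$, and $\Phi_{y,t}\le0$ at times $k\ge t$. Let $k$ be the largest integer in $[0,t)$ for which $v(k,x)<\Phi_{y,t}(k,x)$ for some $x$, and choose such an $x$. Then $|x-y|<r$, and the function $w=(v-\Phi_{y,t})(k+1,\cdot)$ is non-negative on $\R^d$. Moreover, as $r\le s$,
\begin{align*}
\E\,w(x+\zeta)&\le\Phi_{y,t}(k,x)-\E\,\Phi_{y,t}(k+1,x+\zeta)\\
&=8r^{-2}\big(1+2(x-y)\cdot\E\zeta+\E|\zeta|^2\big)\le8(1+3\Lambda)r^{-2}.
\end{align*}
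Let $S$ be the cell containing $x+m_k$. The minorization gives
\begin{equation}\label{eq:cell}
\int_Sw\le Cr^{-2}.
\end{equation}
We call $\{k+1\}\times S$ the \emph{label} of $(y,t)$. For large $r$, it is contained in $\mathcal C$ and $w\le1$ on half of $S$. Since $\Phi_{y,t}\le8$, we have $v\le9$ on half of the label.

It remains to count the labels. Suppose that $(y,t)$ and $(\bar y,\bar t)$ have the same label, and let $z$ be the centre of $S$. By~\eqref{eq:cell}, the affine function
\[
\tfrac{r^2}8(\Phi_{y,t}-\Phi_{\bar y,\bar t})(k+1,\cdot)=(t-|z-y|^2)-(\bar t-|z-\bar y|^2)+2(\,\cdot-z)\cdot(y-\bar y)
\]
has $L^1(S)$ norm at most $C$. Its slope and its value at $z$ are therefore bounded by a constant. The map $(y,t)\mapsto(y,t-|z-y|^2)$ preserves Lebesgue measure, so the parameters with a given label lie in a set of measure at most $C$. The set of all parameters has measure $cr^{d+2}$. There are thus at least $cr^{d+2}$ labels. They are disjoint, which proves~\eqref{eq:abp}.

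\medskip\noindent\textbf{Step 3: lower bounds before a cube.} Let $\delta=\min(1/2,c_08^{-d-2})$. Choose an integer $N$ with $N/(N+2)\ge1-\delta^2$, and define $\varepsilon>0$ by $4(N+1)\varepsilon^2=\delta/8$. Let $R_0\ge8r_1$ be a large power of $2$, fixed below. We choose $s_0$ after $R_0$, with $\varepsilon s_0\ge R_0$. From now on, all cubes lie in $Q_0$ and have side at least $R_0$.

Fix $\lambda>0$. A cube $Q$ is \emph{full} if $|\{v<\lambda\}\cap Q|<\delta|Q|$. If $Q$ is full and has side $r$, then~\eqref{eq:abp}, applied with $r/8$ in place of $r$, gives
\begin{equation}\label{eq:full}
v(k_Q,\cdot)\ge\lambda/10\quad\text{on }B(z_Q,r/8).
\end{equation}
For a cube $P$ of side $R\le2\varepsilon s$, let $\hat P$ be the set with the same base as $P$ and with times
\[
k_P-(N+1)R^2\le k<k_P-R^2.
\]
These times are at least $(1-\delta/8)s^2$. We claim that there is $c_2\in(0,1)$ such that $v\ge c_2\lambda$ on $\hat P$ in each of the following cases:
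\begin{itemize}
\item[(a)] $P$ is the parent of a full cube;
\item[(b)] $P$ has side $R_0$ and $|\{v\ge\lambda\}\cap P|\ge\delta|P|/16$.
\end{itemize}
In case (a), this follows from~\eqref{eq:full} and~\eqref{eq:propag} with radius $R/16$. Here $\theta$ depends only on $N$ and $d$, so it suffices to take $R_0$ large.

In case (b), there is a time $k_1$ of $P$ at which $v\ge\lambda$ on a subset of the base of measure at least $\delta R_0^d/16$. Set
\[
i=\lceil2\Lambda(\sqrt d+1)R_0\rceil,\qquad x_1=z_P-\sum_{k_1-i\le k<k_1}m_k.
\]
The sum of $i$ independent uniform variables on $B(0,1/\Lambda)$ has a density bounded below on $B(0,i/(2\Lambda))$. We use the minorization $i$ times, starting at time $k_1-i$ from any point of $B(x_1,R_0)$. All the positions involved are within $CR_0\le s$ of $z_P$, so it is available at each step. It follows that the law of $\chi_{k_1}$ dominates a constant multiple of Lebesgue measure on the base of $P$. Hence $v(k_1-i,\cdot)\ge c(R_0)\lambda$ on $B(x_1,R_0)$.

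For $(k,x)\in\hat P$ and $R_0$ large, we have $R_0^2/2\le k_1-i-k\le(N+2)R_0^2$ and $|x-x_1|\le CR_0$, with $C$ independent of $R_0$. So~\eqref{eq:propag} applies with radius $R_0$ and with $\theta$ independent of $R_0$. We now fix $R_0$ large enough for both cases, and the claim is proved.

\medskip\noindent\textbf{Step 4: growth of the level sets.} Let $e(\lambda)=|\{v\ge\lambda\}\cap Q_0|/|Q_0|$, and suppose that $e(\lambda)\ge1/2$. If some full cube has side at least $\varepsilon s$, then~\eqref{eq:full} and~\eqref{eq:propag}, with radius $\varepsilon s/8$, give for large $s$
\begin{equation}\label{eq:alt1}
v(0,\cdot)\ge c\lambda\quad\text{on }[-s,s]^d.
\end{equation}

Otherwise, all cubes of type (a) or (b) have side at most $2\varepsilon s$. Consider the maximal ones for inclusion, which are disjoint. None of them is full, since its parent would then be a larger cube of type (a). The rest of $Q_0$ is a union of cubes of side $R_0$ which are not of type (b). Therefore, with unions taken over the maximal cubes,
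\[
e(\lambda)|Q_0|\le(1-\delta)\Big|\bigcup P\Big|+\frac\delta{16}|Q_0|.
\]
Next, we have $|\bigcup\hat P|\ge\frac N{N+2}|\bigcup P|$. To see this, fix $x$ and view the time sections of the sets $P$ and $\hat P$ as real intervals with integer ends. Let $[a,b)$ be a connected component of the section of $\bigcup\hat P$. If the section of $\hat P$ is non-empty and lies in $[a,b)$, then that of $P$ lies in $[a,b+2(b-a)/N)$. Summing over the components and integrating in $x$ gives the inequality.

The part of $\bigcup\hat P$ outside $Q_0$ has measure at most $\delta|Q_0|/8$. By Step 3 and the choice of $N$,
\begin{equation}\label{eq:alt2}
e(c_2\lambda)\ge(1+\delta)\Big(e(\lambda)-\frac\delta{16}\Big)-\frac\delta8\ge e(\lambda)+\frac\delta4.
\end{equation}
We apply this alternative to $\lambda=c_2^j/2$ for $j=0,1,\dots$ Since $e\le1$, inequality~\eqref{eq:alt2} cannot hold for all $j\le2/\delta$. So~\eqref{eq:alt1} holds for some $j\le2/\delta$, which proves~\eqref{eq:goal}.
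\end{proof}

\end{document}
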